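\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\title{A Short Counting Proof of Throughput-Optimal Routing in Quantum Key Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a trusted-node Quantum Key Distribution (QKD) network, a packet spends one key and one unit of link capacity on each hop. Akhtar, Krishnakumar, Vishnu, and Sinha determined the secure capacity region of such a network up to its boundary. They showed that, for bounded i.i.d.\ arrivals and keys, their Tandem Queue Decomposition (TQD) policy with nearest-to-origin scheduling achieves its interior. Their proof imports an almost-sure convergence lemma and a theorem from adversarial queueing. We give a short proof for the same policy that needs neither. A double count shows that the virtual queues grow sublinearly, and a one-slot comparison carries this over to the physical queues. Both steps are deterministic. They require only that arrivals and keys have long-run averages, and they include the boundary of the region. For i.i.d.\ inputs with finite variance and rates in the interior, strong stability of the virtual queues follows by taking one expectation.
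\end{abstract}

\begin{IEEEkeywords}
Quantum key distribution, throughput-optimal routing, sample-path analysis.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{Q}{uantum} key distribution supplies the two ends of a link with shared secret keys. Since its range is limited, larger networks relay messages through trusted nodes, which decrypt each packet and encrypt it again for the next hop. A routing policy must therefore manage two resources on every link: a fixed transmission capacity and a fluctuating stock of keys.

Akhtar, Krishnakumar, Vishnu, and Sinha \cite{tqd} addressed this problem with the \emph{Tandem Queue Decomposition} (TQD) policy. It keeps a counter, called a virtual queue, for each resource, and sends each packet along a route whose counters have the least sum. Their main result is that TQD is throughput-optimal for any mixture of unicast, broadcast, multicast, and anycast traffic. In this paper, we give a simpler proof of that result, including both of the numbered theorems of \cite{tqd}.

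\paragraph*{Related work}
TQD builds on the Universal Max-Weight policy of Sinha and Modiano \cite{umw} and inherits its four-stage analysis.
\begin{enumerate}
\item A conditional Lyapunov drift, in the tradition of Tassiulas and Ephremides \cite{te}, is compared with that of a randomized policy. This gives strong stability of the virtual queues.
\item The bound in expectation is converted into almost-sure sublinear growth. For this step \cite{tqd} invokes a lemma of Neely \cite{neely}.
\item The Skorokhod representation of the virtual queues bounds the load routed to each link over every time interval.
\item An extension of Gamarnik's adversarial analysis of nearest-to-origin scheduling \cite{gamarnik} gives stability of the physical queues \cite[Theorem 3]{umw}.
\end{enumerate}
The same passage from strong stability to rate stability, interval loads, and physical queues is used for computing networks in \cite{ucnc} and in the recent work of Li \emph{et al.} \cite{dag}. In other network models, max-weight policies have been analyzed without independence assumptions, by fluid limits \cite{dp} and on individual traffic traces \cite{cone,universal}. Rate stability without slack also follows, under moment conditions, from \cite{neely}.

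\paragraph*{Our contributions}
We replace the four stages by two elementary steps, both on a fixed sample path.

First, we sum the quadratic drift \emph{by packets rather than by slots}. Up to time $t$, a virtual queue has held $O(t)$ packets, and each of them contributes at most $o(t)$ to the drift. The squared queue lengths are therefore $o(t^2)$. No bound in expectation is involved, so none has to be converted into an almost-sure statement.

Second, we count all the work that a link still \emph{owes}, including that for packets which have not yet reached it. This count and the virtual queue are charged at the same moment, so they can be compared slot by slot. No interval load bound is needed.

The resulting proof of throughput-optimality uses probability only once, to note that i.i.d.\ inputs obey the strong law of large numbers. It treats encryption and transmission together, with or without key storage. As in \cite{tqd}, the guarantee is for exact minimum-weight routes and nearest-to-origin scheduling. We make no claim about FIFO forwarding.

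Several ingredients are borrowed. The policy is that of \cite{tqd,umw}, and the quadratic potential goes back to \cite{te}. Exchanging a sum over slots for a sum over packets is the idea behind Little's law and its weighted form \cite{hs}. Induction on the distance from the source comes from \cite{gamarnik,umw}; see also \cite{jjs}. The converse takes limits of empirical route frequencies, as in \cite{umw,dag}. Our contribution is the shorter argument formed by the two steps above.

Section \ref{model} sets up the model, Section \ref{cap} states the capacity theorem, and Section \ref{policy} recalls the policy. Section \ref{stab} contains the whole achievability proof. Section \ref{ext} treats multiple security levels, and the Appendix proves the converse.

\section{System Model and Problem Formulation}\label{model}
\subsection{Network and Key Model}
The network is a directed or undirected graph $\mathcal G(V,E)$ with $n$ nodes and $m$ edges. It runs in slots $t=0,1,\ldots$ and starts with no packets or keys. Edge $e$ can carry $\gamma_e\ge1$ packets per slot and generates $K_e(t)$ keys in slot $t$. Each packet sent over $e$ consumes one key of $e$. Unused keys may be kept in a key bank. All numbers of packets and keys are non-negative integers.

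\subsection{Data Traffic Model}
Each class $c$ in a finite set $\mathcal C$ has a source and a non-empty set $\mathcal T^{(c)}$ of routes. A route is a tree directed away from the source: a path for unicast or anycast, a spanning tree for broadcast, and a Steiner tree for multicast. Routes of different classes are regarded as distinct. A packet is copied where its route branches, and it is \emph{delivered} once every edge of its route has been crossed.

In slot $t$, $A^{(c)}(t)$ packets of class $c$ arrive. We write $A(t)=\sum_cA^{(c)}(t)$. Our standing assumption is the following.
\begin{itemize}
\item[(A)] With probability one, for all $c$ and $e$,
\[
\frac1t\sum_{\tau<t}A^{(c)}(\tau)\to\lambda^{(c)},\qquad
\frac1t\sum_{\tau<t}K_e(\tau)\to\eta_e ,
\]
where $\lambda^{(c)}\ge0$ and $\eta_e>0$ are finite constants.
\end{itemize}
Only for statements about expectations do we assume more.
\begin{itemize}
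\item[(B)] The input vectors $\big((A^{(c)}(t))_c,(K_e(t))_e\big)$ are i.i.d.\ over slots, with mean $(\bm\lambda,\bm\eta)$ and finite second moments.
\end{itemize}
The bounded i.i.d.\ inputs of \cite{tqd} satisfy (B), and (B) gives the limits in (A) by the strong law. An edge with no capacity or no key supply is regarded as absent, as it is implicitly in \cite{tqd}.

\subsection{Policy Space}
An admissible policy routes, encrypts, and forwards packets in any way that respects the key and capacity constraints. Let $R^{(c)}(t)$ count the class $c$ packets delivered before slot $t$.

\begin{defi}
A policy \emph{securely supports} $\bm\lambda$ if, with probability one, $\liminf_{t}R^{(c)}(t)/t=\lambda^{(c)}$ for every $c$. The \emph{secure capacity region} $\bm\Lambda$ consists of the vectors that some admissible policy securely supports. A policy is \emph{throughput-optimal} if it securely supports every vector in the interior of $\bm\Lambda$.
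\end{defi}

\section{Characterization of the Secure Capacity Region}\label{cap}
We view each edge $e$ as two \emph{servers}. Its encryption server $j$ has supply $s_j(t)=K_e(t)$ and rate $\mu_j=\eta_e$. Its transmission server $j$ has $s_j(t)=\mu_j=\gamma_e$. We write $j\in T$ if route $T$ uses server $j$.

\begin{defi}
The set $\overline{\bm\Lambda}$ consists of the vectors $\bm\lambda$ for which there is a flow $(\lambda_T)\ge0$ with
\begin{equation}\label{flow}
\sum_{T\in\mathcal T^{(c)}}\lambda_T=\lambda^{(c)}\quad\forall c,
\qquad
\sum_{T\ni j}\lambda_T\le\mu_j\quad\forall j.
\end{equation}
\end{defi}
This is the flow region for the edge capacities $\omega_e=\min(\gamma_e,\eta_e)$, denoted $\overline{\bm\Lambda}_{\bm\omega}$ in \cite{tqd}.

\begin{theo}\label{main}
Under \emph{(A)}, $\bm\Lambda=\overline{\bm\Lambda}$. More precisely:
\begin{enumerate}
\item \emph{\textbf{[Converse]}} Every securely supported vector lies in $\overline{\bm\Lambda}$.
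\item \emph{\textbf{[Achievability]}} The TQD policy with nearest-to-origin scheduling, specified in Section \ref{policy}, securely supports every $\bm\lambda\in\overline{\bm\Lambda}$. In particular, it is throughput-optimal.
\end{enumerate}
\end{theo}
This contains \cite[Theorem 1]{tqd}. The converse is proved in the Appendix and achievability in Section \ref{stab}.

\section{The Tandem Queue Decomposition Policy}\label{policy}
\subsection{Physical and Virtual Queues}
A packet about to cross $e$ waits first at the encryption server, in a queue $X_e$, and then at the transmission server, in a queue $Y_e$. Each server $j$ also has a virtual queue $Q_j(t)$, with $Q_j(0)=0$. These are the counters $\tilde X_e(t)$ and $\tilde Y_e(t)$ of \cite{tqd}. In slot $t$ the policy acts as follows.
\begin{enumerate}
\item \textbf{(Routing)} Each new packet receives a route $T$ of its class that minimizes $\sum_{j\in T}Q_j(t)$. Let $a_j(t)\le A(t)$ be the number of new packets whose route uses $j$.
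\item \textbf{(Encryption)} Each encryption server moves as many packets from $X_e$ to $Y_e$ as its keys allow.
\item \textbf{(Forwarding)} Each transmission server sends as many packets from $Y_e$ as it can, up to $\gamma_e$. They are decrypted and join the next queues on their routes.
\item \textbf{(Update)} Each virtual queue is set to
\begin{equation}\label{lindley}
Q_j(t+1)=\big(Q_j(t)+a_j(t)-\kappa_j(t)\big)^+ ,
\end{equation}
where $\kappa_j(t)$ is specified below.
\end{enumerate}
In steps 2 and 3, priority goes to the copies that have made the fewest hops from their source. This is the \emph{nearest-to-origin} rule \cite{gamarnik,umw}. Ties and any other choices are resolved arbitrarily, without knowledge of future inputs.

\subsection{Accounting for Stored Keys}\label{keys}
At a transmission server, $\kappa_j(t)=\gamma_e$. At an encryption server, $\kappa_j(t)=K_e(t)+k_e(t)$, where the integer $k_e(t)$ counts residual keys. We need only that
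\begin{equation}\label{kappa}
s_j(t)\le\kappa_j(t)\le\text{capacity of $j$ in slot $t$},
\end{equation}
where the capacity of an encryption server is the number of keys on hand, fresh ones included.

Condition \eqref{kappa} plainly holds if $k_e(t)=0$, which is the no-storage variant of \cite{tqd}, or if $k_e(t)$ is the actual content of the bank. It also holds under \emph{virtual accounting}, in which all unused keys are stored and
\[
k_e(0)=0,\qquad k_e(t+1)=\big(\kappa_j(t)-Q_j(t)-a_j(t)\big)^+ .
\]
This convention gives the identity $Q_j(t)k_e(t)=0$ used in \cite{tqd}. Subtracting its recursion from \eqref{lindley} yields
\begin{equation}\label{deficit}
Q_j(t)-k_e(t)=\sum_{\tau<t}\big(a_j(\tau)-K_e(\tau)\big).
\end{equation}
Thus $k_e(t)$ is the surplus, if any, of the keys generated over the packets routed through $e$, and the bank holds at least that many keys.

\section{Stability Properties of the TQD Policy}\label{stab}
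We use one fact about sequences. If $f(t)=o(t)$, then $\max_{\tau\le t}|f(\tau)|=o(t)$, because $|f(\tau)|\le\delta\tau+C_\delta$ for each $\delta>0$. Apply this to the centered partial sums of a sequence $x$ with time average $\bar x$. We obtain
\begin{equation}\label{interval}
\max_{I\subseteq[0,t)}\Big|\sum_{\tau\in I}\big(x(\tau)-\bar x\big)\Big|=o(t),
\end{equation}
where $I$ always ranges over intervals of slots, possibly empty. For $x\ge0$, taking single slots gives
\begin{equation}\label{square}
\max_{\tau<t}x(\tau)=o(t),\quad\text{hence}\quad
\sum_{\tau<t}x(\tau)^2=o(t^2).
\end{equation}

\subsection{A Sample-Path Drift Inequality}
Let $\bm\lambda\in\overline{\bm\Lambda}$ and fix a flow satisfying \eqref{flow}. The numbers $\lambda_T/\lambda^{(c)}$ form a distribution on $\mathcal T^{(c)}$; if $\lambda^{(c)}=0$, take any distribution instead. Let $p_j^{(c)}$ be its mass on the routes that use $j$, and put
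\begin{align*}
\xi_j(t)&=\sum_cp_j^{(c)}A^{(c)}(t)-s_j(t),\\
B(t)&=\sum_j\big(A(t)^2+s_j(t)^2\big).
\end{align*}
Both depend only on the inputs of slot $t$. By (A), the time average of $\xi_j$ is
\begin{equation}\label{mean}
\bar\xi_j=\sum_{T\ni j}\lambda_T-\mu_j\le0 .
\end{equation}

\begin{lem}
On every sample path and for every $t$,
\begin{equation}\label{drift}
\sum_jQ_j(t)^2\le2\sum_j\sum_{\tau<t}Q_j(\tau)\xi_j(\tau)+\sum_{\tau<t}B(\tau).
\end{equation}
\end{lem}
\begin{IEEEproof}
Fix a slot $\tau$ and omit it from the notation. Since $\kappa_j\ge s_j$ and $0\le a_j\le A$,
\begin{align*}
Q_j(\tau+1)^2&\le(Q_j+a_j-s_j)^2\\
&\le Q_j^2+2Q_j(a_j-s_j)+A^2+s_j^2 .
\end{align*}
A minimum is at most an average, so the routing rule gives
\[
\sum_jQ_ja_j=\sum_cA^{(c)}\min_{T\in\mathcal T^{(c)}}\sum_{j\in T}Q_j
\le\sum_{c,j}A^{(c)}p_j^{(c)}Q_j .
\]
That is, $\sum_jQ_j(a_j-s_j)\le\sum_jQ_j\xi_j$. Now sum the first inequality over $j$ and over $\tau<t$.
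\end{IEEEproof}

\subsection{Stability of the Virtual Queues}
\begin{theo}\label{virtual}
The virtual queues of TQD satisfy the following.
\begin{enumerate}
\item If $\bm\lambda\in\overline{\bm\Lambda}$, then $Q_j(t)=o(t)$ for all $j$, on every sample path on which the limits in \emph{(A)} hold.
\item If \emph{(B)} holds and $\bm\lambda\in\operatorname{int}(\overline{\bm\Lambda})$, they are strongly stable: for some $\epsilon>0$ and all $t\ge1$,
\[
\frac1t\sum_{\tau<t}\sum_j\mathbb E\,Q_j(\tau)\le\frac{\mathbb E\,B(0)}{2\epsilon}<\infty .
\]
\end{enumerate}
\end{theo}
\begin{IEEEproof}
1) Picture $Q_j$ as a pile of tokens, its virtual packets. New tokens are added when $Q_j$ rises, and tokens are removed for good when it falls. By \eqref{lindley}, at most $\sum_{\tau<t}A(\tau)=O(t)$ tokens appear before slot $t$. Each token $z$ is present during an interval $I_z$ of the slots in $[0,t)$, and $Q_j(\tau)$ is the number of these intervals that contain $\tau$. Hence
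\begin{align*}
\sum_{\tau<t}Q_j(\tau)\xi_j(\tau)&=\sum_z\sum_{\tau\in I_z}\xi_j(\tau)\\
&\le O(t)\cdot\max_{I\subseteq[0,t)}\sum_{\tau\in I}\xi_j(\tau)=o(t^2),
\end{align*}
by \eqref{interval} and \eqref{mean}. Also $\sum_{\tau<t}B(\tau)=o(t^2)$ by \eqref{square}. So \eqref{drift} gives $\sum_jQ_j(t)^2=o(t^2)$.

2) Choose $\delta>0$ with $(1+\delta)\bm\lambda\in\overline{\bm\Lambda}$, and divide a flow for that vector by $1+\delta$. With this flow,
\[
\mathbb E\,\xi_j(\tau)\le-\epsilon,\qquad \epsilon=\frac{\delta}{1+\delta}\min_j\mu_j>0 .
\]
The integrable variable $Q_j(\tau)$ is determined before slot $\tau$, so it is independent of $\xi_j(\tau)$. Taking expectations in \eqref{drift} gives
\[
0\le-2\epsilon\sum_{\tau<t}\sum_j\mathbb E\,Q_j(\tau)+t\,\mathbb E\,B(0),
\]
which is the claim.
\end{IEEEproof}

Part 2 contains \cite[Theorem 2]{tqd}. For inputs bounded by $A_{\max}$ and $K_{\max}$ we have $B(0)\le m(2A_{\max}^2+K_{\max}^2+\gamma_{\max}^2)$, the constant obtained there. Neither part depends on the order in which packets are served, and only Part 1 is needed for Theorem \ref{main}.

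\subsection{Stability of the Physical Queues}
When a packet is routed, let it create one \emph{task} at every server of its route. If $e$ is the $h$th edge from the source along the route, the encryption task at $e$ has \emph{rank} $2h-1$ and the transmission task has rank $2h$. All ranks are below $2n$.

A task has at most one \emph{predecessor}, namely the task of the same packet just before it on the path from the source. The predecessor has lower rank. An unfinished task is \emph{ready} if it has no unfinished predecessor. The physical queues consist of the ready tasks, and the nearest-to-origin rule serves them in order of rank.

Let $U_j^r(t)$ count the tasks at $j$ of rank at most $r$, \emph{ready or not}, that were created before slot $t$ and are unfinished at its start. Put $U^r=\sum_jU_j^r$, so that $U^0=0$.

\begin{lem}\label{compare}
For $r\ge1$, the gap $D(t)=U_j^r(t)-Q_j(t)$ satisfies
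\begin{equation}\label{gap}
D(t+1)\le\max\big\{D(t),\;U^{r-1}(t)+A(t)\big\}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Suppose that some task counted in $U_j^r(t)$ is ready at the start of slot $t$ and is not served in that slot. Then $j$ spends its whole capacity on tasks of rank at most $r$. By \eqref{kappa}, $U_j^r$ changes by at most $a_j(t)-\kappa_j(t)$. By \eqref{lindley}, $Q_j$ changes by at least this amount. So $D(t+1)\le D(t)$.

Otherwise, each task counted in $U_j^r(t+1)$ either was created in slot $t$ or had an unfinished predecessor at the start of slot $t$. Distinct tasks at $j$ belong to distinct packets, so these predecessors are distinct, and they have rank at most $r-1$. Hence $D(t+1)\le U_j^r(t+1)\le A(t)+U^{r-1}(t)$.
\end{IEEEproof}

\begin{theo}\label{physical}
Let $\bm\lambda\in\overline{\bm\Lambda}$. Under TQD with nearest-to-origin scheduling, on every sample path on which the limits in \emph{(A)} hold,
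\[
\sum_e\big(X_e(t)+Y_e(t)\big)=o(t),\qquad
\frac{R^{(c)}(t)}{t}\to\lambda^{(c)}\quad\forall c .
\]
\end{theo}
\begin{IEEEproof}
Since $D(0)=0$, iterating \eqref{gap} gives, for $t\ge1$,
\[
U_j^r(t)\le Q_j(t)+\max_{\tau<t}\big(U^{r-1}(\tau)+A(\tau)\big).
\]
Here $Q_j(t)=o(t)$ by Theorem \ref{virtual}, and $A(t)=o(t)$ by \eqref{square}. Thus $U^{r-1}(t)=o(t)$ implies $U^r(t)=o(t)$. Starting from $U^0=0$, we find that the total number $U^{2n}(t)$ of unfinished tasks is $o(t)$. This number bounds the total length of the physical queues. It also bounds $\sum_{\tau<t}A^{(c)}(\tau)-R^{(c)}(t)\ge0$, because every undelivered packet has an unfinished task.
\end{IEEEproof}

This proves the achievability part of Theorem \ref{main}.

\paragraph*{Discussion}
The analysis in \cite{tqd} leaves the order of encryption unspecified, and it also shows that the queues $X_e$ are strongly stable. Both points follow at once under virtual accounting (Section \ref{keys}).

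Suppose that the encryption server $j$ of edge $e$ leaves a packet waiting in step 2 of slot $t$. Then it has spent every key generated so far. By \eqref{deficit}, the number of its unfinished tasks, of all ranks, is
\[
\sum_{\tau\le t}\big(a_j(\tau)-K_e(\tau)\big)\le Q_j(t+1).
\]
In the first case of Lemma \ref{compare} we therefore have $D(t+1)\le0$, whichever packets were encrypted. The second case does not use priorities. So, under virtual accounting, Theorems \ref{main} and \ref{physical} hold for \emph{every} order of encryption.

The same bound shows that at most $Q_j(t+1)$ packets remain in $X_e$ after step 2, and step 3 adds at most $\sum_{e'}\gamma_{e'}$. Hence, under virtual accounting and the hypotheses of Theorem \ref{virtual}, Part 2, the queues $X_e$ are strongly stable too.

\section{Extension to Multiple Security Levels}\label{ext}
The extended policy e-TQD of \cite{tqd} applies when only the edges in a set $E_S$ generate keys and only some classes require encryption. Those classes are routed within $E_S$, with edge weights $\tilde X_e+\tilde Y_e$. The other classes bypass encryption, use the weights $\tilde Y_e$, and are charged only to the counters $\tilde Y_e$. Its optimality is stated in \cite{tqd} with the proof omitted.

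In our notation, edges outside $E_S$ have no encryption server, and the routes of an unencrypted class use transmission servers only. The predecessor of such a packet's task is its previous transmission, if any. Our proofs use just two properties of a route: it has at most one task at each server, and each task has at most one predecessor, of lower rank. Both still hold. Theorems \ref{main}--\ref{physical} therefore apply to e-TQD with nearest-to-origin scheduling, under the same assumptions, with $\overline{\bm\Lambda}$ defined by \eqref{flow}.

\section{Conclusion}
The throughput-optimality of TQD with nearest-to-origin scheduling follows from two sample-path inequalities. Inequality \eqref{drift}, summed token by token, controls the virtual queues, and inequality \eqref{gap} passes this control to the physical network. The argument needs only long-run averages of the inputs and covers the closed capacity region. Like \cite{tqd}, it establishes rate stability of the transmission queues and gives no bound on their mean delay.

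\appendix[Proof of the Converse in Theorem \ref{main}]
Let a policy securely support $\bm\lambda$. Fix a sample path on which the limits in (A) hold and $\liminf_tR^{(c)}(t)/t=\lambda^{(c)}$ for all $c$. Deliveries cannot exceed arrivals, so $R^{(c)}(t)/t\to\lambda^{(c)}$.

Let $N_T(t)$ count the packets delivered along route $T$ before slot $t$. Each of them has consumed one unit of the supply of every server of $T$. Therefore
\[
\sum_{T\in\mathcal T^{(c)}}N_T(t)=R^{(c)}(t),\qquad
\sum_{T\ni j}N_T(t)\le\sum_{\tau<t}s_j(\tau).
\]
The finitely many ratios $N_T(t)/t$ are bounded, so along a common subsequence they converge to limits $\lambda_T\ge0$. Dividing both relations by $t$ and passing to this subsequence gives \eqref{flow}. Hence $\bm\lambda\in\overline{\bm\Lambda}$. \hfill$\blacksquare$

\end{document}
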